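# Rounding meets Margins: An Elementary Proof of the SiameseXML Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Dahiya et al. (2021) bounds the precision@k risk of a Siamese encoder independently of the number of labels, and extends the bound to per-label classifiers. Its proof rests on a uniform Maurey-type lemma obtained from Bernstein inequalities in Hilbert spaces. This paper gives a short proof whose only imported result is Hoeffding's inequality. The weights are rounded toward zero, a union bound is taken over the rounded models, and the resulting margin bound is averaged over the margin. Per-label classifiers require only added noise. The bounds retain the original rate, mixed norms and logarithmic factors, and the classifier term improves to a Frobenius norm. The printed statement suppresses the effects of normalization and of the skip connection. Both are made explicit here, and an example shows that neither can be omitted.

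## 1. Introduction

**Overview**: SiameseXML embeds data points and label texts with one encoder and ranks labels by inner product. Its Module I trains the encoder, and its Module IV adds a refinement vector for each of the $L$ labels. Theorem 3 of Dahiya et al. (2021), called the *SiameseXML bound* below, controls the risk of both models by an empirical ramp loss at margin $\gamma$, plus a term of order $\ln N/(\gamma\sqrt N)$ for $N$ samples.

**Sparsification without Sampling**: To avoid dependence on $L$, one approximates the encoder on all label texts at once. No randomness is needed for this. If an entry $a$ is rounded toward zero to a multiple of $\tau$, its squared error is at most $\tau|a|$. Summing this inequality over a column and counting the rounded matrices produces exactly the mixed norms in the SiameseXML bound.

**Ramp Losses without Chaining**: A union bound over one cover, applied directly to the ramp loss, gives the rate $N^{-1/4}$. Applied to the zero-one loss at margin $u$, it gives $1/(u\sqrt N)$. The ramp loss is the average of these zero-one losses over $u\in(0,\gamma)$, so averaging the second bound gives the required rate.

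**Contributions**: This paper **a)** proves the label-independent part of the SiameseXML bound from these two observations, without vector concentration, nets of inputs, symmetrization or chaining; **b)** proves the classifier part with a smaller complexity term; and **c)** obtains both parts for all models and margins simultaneously, so that every norm may depend on the sample.

## 2. Related Works

**Covering Numbers**: Bartlett et al. (2017) combine Maurey sampling on a fixed sample with Rademacher complexity and Dudley's integral. Dahiya et al. (2021) make the sampling step uniform over an infinite set of inputs. The comparison here relies on the account in their Section 5; their supplementary proof of the bound was not consulted.

Trauger & Tewari (2023, Lemma 3.6) obtain a uniform cover from the ordinary Maurey lemma, but pay $\|\mathbf A\|_{1,1}^2$ rather than the mixed product needed here. Empirical $\ell_\infty$ covers (Lei et al., 2019; 2023) leave a logarithmic dependence on the number of classes or negatives. Parameter counting (Long & Sedghi, 2020) would be polynomial in the vocabulary size.

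**Compression**: The weighted union bound used below is Occam's razor (Blumer et al., 1987). Arora et al. (2018) apply such counting to compressed networks. The closest precedent for Lemma 1 is Balda et al. (2019), who prune and discretize matrices deterministically under other mixed norms and bound the risk of the compressed network. The rounding estimate is a form of the classical Stechkin thresholding argument (Foucart & Rauhut, 2013, Chapter 2). Enclosing nearby models in a cell is a form of bracketing. Requiring stability only on training data follows Wei & Ma (2019) and Nagarajan & Kolter (2019).

**Margins and Noise**: The classifier part uses McAllester's (1999) PAC-Bayes argument, which is reproved below. Absorbing weight noise into a margin follows Langford & Shawe-Taylor (2002); Biggs & Guedj (2022) give a general account that includes learnt features. Writing a ramp as an average of steps is the layer-cake formula. The contribution here is the combination of these devices into a proof of the SiameseXML bound.

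## 3. The Rounding Framework

**Notation**: Throughout, $D,L,N\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\lesssim$ hides absolute constants only. Matrix norms follow the original, rows-first convention:

$$\|\mathbf A\|_{1,1}=\sum_{i,j}|A_{ij}|,\qquad \|\mathbf A\|_{\infty,1}=\sum_i\max_j|A_{ij}|,\qquad \|\mathbf A\|_{1,\infty}=\max_i\sum_j|A_{ij}|.$$

The spectral and Frobenius norms are $\|\mathbf A\|_\sigma$ and $\|\mathbf A\|_F$. The largest Euclidean norm of a column is $\|\mathbf A\|_{\rm col}$.

The label texts $\mathbf z_1,\dots,\mathbf z_L\in\mathbb R^V$ are fixed. The training pairs $(\mathbf x_i,\mathbf y_i)\in\mathbb R^V\times\{\pm1\}^L$, $i\in[N]$, are drawn independently from $\mathcal D$. Every $\mathbf x_i$ and $\mathbf z_l$ has at most $s$ nonzero entries. For a function $h(\mathbf x,\mathbf y)$, write $\mathbb E_{\mathcal D}h$ and $\hat{\mathbb E}h$ for its population and sample means.

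**Architecture**: Let $\mathfrak N(\mathbf v)=\mathbf v/\|\mathbf v\|$, with $\mathfrak N(\mathbf 0)=\mathbf 0$. For $\theta=(\mathbf E,\mathbf R)\in\mathbb R^{D\times V}\times\mathbb R^{D\times D}$, put

$$f_{\mathbf E}(\mathbf x)=\mathfrak N(\phi(\mathbf E\mathbf x)),\qquad a_\theta(\mathbf x)=f_{\mathbf E}(\mathbf x)+\phi_2\big(\mathbf R\,\phi_1(f_{\mathbf E}(\mathbf x))\big),\qquad \mathcal E_\theta(\mathbf x)=\mathfrak N(a_\theta(\mathbf x)).$$

The maps $\phi,\phi_1,\phi_2$ act entrywise, are 2-Lipschitz and vanish at zero. GeLU, ReLU and the identity qualify, so the residual block may have its activation on either side of $\mathbf R$.

Let $\nu=\nu(\theta)$ be the largest number in $[0,1]$ such that

$$\|\phi(\mathbf E\mathbf x)\|\ge\nu\|\mathbf x\|\quad\text{and}\quad\|a_\theta(\mathbf x)\|\ge\nu\qquad\text{for every training or label text }\mathbf x.$$

The condition $\nu>0$ says only that embedding these texts involves no division by zero. The complexity of the encoder is

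$$P=\frac1{\nu^2}\left(\sqrt{D\ln D}\sqrt{R^R_\infty R^R_1}+\sqrt{s\ln(DV)}\;R^R_\sigma\sqrt{R^E_\infty R^E_1}\right),$$

where $R^E_1=\|\mathbf E\|_{1,1}$, $R^E_\infty=\|\mathbf E\|_{\infty,1}$, $R^R_1=\|\mathbf R\|_{1,1}$, $R^R_\infty=\|\mathbf R\|_{\infty,1}$ and $R^R_\sigma=\max\{1,\|\mathbf R\|_\sigma\}$.

**Rounding**: The first lemma replaces the uniform Maurey lemma.

**Lemma 1.** *Fix $\epsilon>0$ and a matrix shape with $p\ge2$ entries. There is a probability distribution $\mu_\epsilon$ on countably many matrices such that every $\mathbf A$ of this shape has a rounding $\tilde{\mathbf A}$ with*

$$\|\mathbf A-\tilde{\mathbf A}\|_{\rm col}\le\epsilon,\qquad \ln\frac1{\mu_\epsilon(\tilde{\mathbf A})}\lesssim1+\frac{\|\mathbf A\|_{\infty,1}\|\mathbf A\|_{1,1}\ln p}{\epsilon^2}.$$

The second lemma is a routine perturbation estimate. For $r\ge1$, define the norm $\|\theta\|_{(r)}=\max\{r\sqrt s\,\|\mathbf E\|_{\rm col},\ \sqrt D\,\|\mathbf R\|_{\rm col}\}$.

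**Lemma 2.** *Suppose $\theta$ has $\nu>0$ and $R^R_\sigma\le r$. For every $\theta'$ and every training or label text $\mathbf x$,*

$$\|\mathcal E_\theta(\mathbf x)-\mathcal E_{\theta'}(\mathbf x)\|\le48\,\nu^{-2}\,\|\theta-\theta'\|_{(r)}.$$

**Codes**: A *code* $c=(j,r,\tilde\theta)$ consists of integers $j,r\ge1$ and a rounded model $\tilde\theta=(\tilde{\mathbf E},\tilde{\mathbf R})$. It has probability

$$\mu(c)=2^{-j-r}\,\mu_{1/(jr\sqrt s)}(\tilde{\mathbf E})\,\mu_{1/(j\sqrt D)}(\tilde{\mathbf R}).$$

Its *cell* is $\{\theta':\|\theta'-\tilde\theta\|_{(r)}\le1/j\}$, and its *radius* at $\mathbf x$ is

$$d_c(\mathbf x)=\sup\big\{\|\mathcal E_{\theta'}(\mathbf t)-\mathcal E_{\tilde\theta}(\mathbf t)\|:\ \theta'\text{ in the cell},\ \mathbf t\in\{\mathbf x,\mathbf z_1,\dots,\mathbf z_L\}\big\}.$$

None of these objects depends on the sample. (The radius is Borel: the encoder is jointly continuous on an open set and zero elsewhere, so each set $\{d_c>t\}$ is the projection of a $\sigma$-compact set.) Lemmas 1 and 2 combine as follows.

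**Lemma 3.** *Suppose $\theta$ has $\nu>0$. Then $P\ge1/3$, and for every $u\in(0,2]$ the model $\theta$ lies in the cell of a code $c$ with*

$$\max_{i\in[N]}d_c(\mathbf x_i)\le\frac u{16},\qquad \ln\frac1{\mu(c)}\lesssim\frac{P^2}{u^2}.$$

## 4. Generalization Bounds

**Definitions**: For scores $\mathbf s\in\mathbb R^L$ and $k\in[L]$, the loss $\wp_k(\mathbf s,\mathbf y)$ is the fraction of negative labels among the $k$ highest scores, with ties broken by a fixed rule. The margin of a positive label $l$ is $s_l-\max_{l':y_{l'}=-1}s_{l'}$. As in the original definition, this presupposes that $\mathbf y$ has a negative label. Let $v_1\ge v_2\ge\cdots$ be the $k$ largest margins, or all of them if there are fewer. The surrogate loss is

$$\ell^{\rm prec}_{\gamma,k}(\mathbf s,\mathbf y)=1-\frac1k\sum_t\min\{\max\{v_t/\gamma,0\},1\}.$$

The Siamese model has scores $s^\theta_l(\mathbf x)=\mathcal E_\theta(\mathbf x)^\top\mathcal E_\theta(\mathbf z_l)$. Given refinement vectors $\mathbf H=[\boldsymbol\eta_1,\dots,\boldsymbol\eta_L]\in\mathbb R^{D\times L}$, the scores become

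$$s^{\theta,\mathbf H}_l(\mathbf x)=\mathcal E_\theta(\mathbf x)^\top\mathbf w_l,\qquad \mathbf w_l=\mathfrak N(\mathcal E_\theta(\mathbf z_l)+\boldsymbol\eta_l).$$

For either model, $\wp_k(\cdot)$ denotes the population prec@k risk and $\hat\ell_N(\cdot)$ the empirical surrogate risk.

**Theorem 4.** *There is an absolute constant $C$ such that, for every $\delta\in(0,1)$, each part below holds with probability at least $1-\delta$, simultaneously for all $\gamma>0$ and all $\theta$ with $\nu>0$.*

*(Part I)*
$$\wp_k(\theta)\le\hat\ell_N(\theta)+\frac C\gamma\cdot\frac{P\ln N}{\sqrt N}+\sqrt{\frac{\ln(1/\delta)}N}.$$

*(Part II) For all $\mathbf H$, with $Q=P+\ln(DL)\,\|\mathbf H\|_F$,*
$$\wp_k(\theta,\mathbf H)\le\hat\ell_N(\theta,\mathbf H)+\frac C\gamma\cdot\frac{Q\ln N}{\sqrt N}+\sqrt{\frac{\ln(1/\delta)}N}.$$

**Recovering the SiameseXML Bound**: Apply the two parts to the outputs of Modules I and IV. The original classifier term is $\ln(DL)\sqrt{\|\mathbf H\|_{1,\infty}\|\mathbf H\|_{1,1}}$. It is at least the one above, because

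$$\|\mathbf H\|_F^2\le\max_{i,l}|H_{il}|\cdot\|\mathbf H\|_{1,1}\le\|\mathbf H\|_{1,\infty}\|\mathbf H\|_{1,1}.$$

The encoder term differs from the printed one in two places. The factor $\nu^{-2}$ makes explicit the cost of normalization, which the original $\mathcal O(\cdot)$ has to absorb. Also, $R^R_\sigma$ is $\max\{1,\|\mathbf R\|_\sigma\}$ rather than $\|\mathbf R\|_\sigma$, which accounts for the skip connection. The statement is false if either is dropped.

**Proposition 5.** *With $\phi=\mathrm{GeLU}$, Part I fails for every $C$ if the factor $\nu^{-2}$ is deleted, or if $R^R_\sigma$ is replaced by $\|\mathbf R\|_\sigma$. It fails even for unit-norm texts and global minimizers of the Module I negative log-likelihood.*

Complete proofs follow the references.

## References

Arora, S., Ge, R., Neyshabur, B., and Zhang, Y. Stronger generalization bounds for deep nets via a compression approach. In *ICML*, 2018.

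Balda, E. R., Behboodi, A., Koep, N., and Mathar, R. Adversarial risk bounds for neural networks through sparsity based compression. arXiv:1906.00698, 2019.

Bartlett, P. L., Foster, D. J., and Telgarsky, M. Spectrally-normalized margin bounds for neural networks. In *NIPS*, 2017.

Biggs, F. and Guedj, B. On margins and derandomisation in PAC-Bayes. In *AISTATS*, 2022.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. Occam's razor. *Information Processing Letters*, 24, 1987.

Dahiya, K., Agarwal, A., Saini, D., Gururaj, K., Jiao, J., Singh, A., Agarwal, S., Kar, P., and Varma, M. SiameseXML: Siamese networks meet extreme classifiers with 100M labels. In *ICML*, 2021.

Foucart, S. and Rauhut, H. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

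Langford, J. and Shawe-Taylor, J. PAC-Bayes & margins. In *NIPS*, 2002.

Lei, Y., Dogan, Ü., Zhou, D.-X., and Kloft, M. Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, 65, 2019.

Lei, Y., Yang, T., Ying, Y., and Zhou, D.-X. Generalization analysis for contrastive representation learning. arXiv:2302.12383, 2023.

Long, P. M. and Sedghi, H. Generalization bounds for deep convolutional neural networks. In *ICLR*, 2020.

McAllester, D. PAC-Bayesian model averaging. In *COLT*, 1999.

Nagarajan, V. and Kolter, J. Z. Deterministic PAC-Bayesian generalization bounds for deep networks via generalizing noise-resilience. In *ICLR*, 2019.

Trauger, J. and Tewari, A. Sequence length independent norm-based generalization bounds for transformers. arXiv:2310.13088, 2023.

Wei, C. and Ma, T. Data-dependent sample complexity of deep neural networks via Lipschitz augmentation. In *NeurIPS*, 2019.

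# Supplementary Material

## A. Proof of Lemma 1

By scaling, take $\epsilon=1$. To define $\mu_1$, draw integers $q\ge1$ and $m\ge0$ with probability $2^{-q-m-1}$. Draw $m$ matrices independently and uniformly from the $2p$ signed matrix units, and output their sum divided by $q$.

Let $b=\|\mathbf A\|_{\infty,1}$. Every column has $\ell_1$ norm at most $b$. If $b\le1$, take $\tilde{\mathbf A}=\mathbf 0$, which has probability at least $1/2$.

Otherwise put $q=\lceil b\rceil$ and round every entry toward zero to a multiple of $1/q$. The error in an entry $a$ is at most both $|a|$ and $1/q$, so the squared error in a column is at most $b/q\le1$. The matrix $q\tilde{\mathbf A}$ is a sum of $m\le q\|\mathbf A\|_{1,1}$ signed units, whence

$$\mu_1(\tilde{\mathbf A})\ge2^{-q-1}(4p)^{-m}.$$

Since $\|\mathbf A\|_{1,1}\ge b>1$, both $q$ and $m$ are at most $2b\|\mathbf A\|_{1,1}$. ∎

## B. Proof of Lemma 2

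For $\mathbf a\ne\mathbf 0$ and any $\mathbf b$, the triangle inequality through $\mathbf b/\|\mathbf a\|$ gives

$$\|\mathfrak N(\mathbf a)-\mathfrak N(\mathbf b)\|\le2\|\mathbf a-\mathbf b\|/\|\mathbf a\|.\tag{1}$$

For $s$-sparse $\mathbf x$,

$$\|\mathbf A\mathbf x\|\le\|\mathbf A\|_{\rm col}\|\mathbf x\|_1\le\sqrt s\,\|\mathbf A\|_{\rm col}\|\mathbf x\|.\tag{2}$$

Put $\epsilon=\|\theta-\theta'\|_{(r)}$. By (2), $\|\phi(\mathbf E\mathbf x)-\phi(\mathbf E'\mathbf x)\|\le2\epsilon\|\mathbf x\|/r$. By (1), $\|f_{\mathbf E}(\mathbf x)-f_{\mathbf E'}(\mathbf x)\|\le4\epsilon/(r\nu)$. Since $\|\mathbf R-\mathbf R'\|_\sigma\le\|\mathbf R-\mathbf R'\|_F\le\epsilon$ and $\|f_{\mathbf E'}(\mathbf x)\|\le1$,

$$\|a_\theta(\mathbf x)-a_{\theta'}(\mathbf x)\|\le(1+4r)\frac{4\epsilon}{r\nu}+4\epsilon\le\frac{24\epsilon}\nu.$$

Apply (1) once more. ∎

## C. Proof of Lemma 3

Applying (2) to $\mathbf z_1$ gives $\nu\le2\sqrt s\,\|\mathbf E\|_{\rm col}\le2\sqrt{sR^E_\infty R^E_1}$. Hence $P\ge R^R_\sigma/(3\nu)\ge1/3$.

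Take $r=\lceil R^R_\sigma\rceil$ and $j=\lceil2304/(\nu^2u)\rceil$. Round $\mathbf E$ and $\mathbf R$ by Lemma 1 at accuracies $1/(jr\sqrt s)$ and $1/(j\sqrt D)$. Then $\tilde\theta$ is within $1/j$ of $\theta$, and every member of the cell is within $2/j$ of $\theta$. Two applications of Lemma 2 give $d_c(\mathbf x_i)\le144/(j\nu^2)\le u/16$. Finally,

$$\ln\frac1{\mu(c)}\lesssim j+r+j^2\left(r^2sR^E_\infty R^E_1\ln(DV)+DR^R_\infty R^R_1\ln D\right)\lesssim\frac{P^2}{u^2},$$

where $j+r\lesssim(R^R_\sigma/(\nu u))^2$ is absorbed using the lower bound on $P$. ∎

## D. Proof of Theorem 4 (Part I)

Hoeffding's (1963) inequality states that, for a fixed $[0,1]$-valued function $h$ and $t\ge0$,

$$\Pr[\mathbb E_{\mathcal D}h-\hat{\mathbb E}h>t]\le e^{-2Nt^2}.$$

Write $\zeta=\sqrt{\ln(1/\delta)/N}$.

**Margin Losses**: For $u\ge0$, define

$$M_u(\mathbf s,\mathbf y)=1-\frac1k\sum_t\mathbb I\{v_t>u\}.$$

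This is nondecreasing in $u$. A label with positive margin outranks every negative label, so $\wp_k\le M_0$. Moving each score by at most $\Delta$ moves each $v_t$ by at most $2\Delta$. Therefore

$$\|\mathbf s-\tilde{\mathbf s}\|_\infty\le\Delta\quad\Longrightarrow\quad\wp_k(\mathbf s,\mathbf y)\le M_{2\Delta}(\tilde{\mathbf s},\mathbf y)\le M_{4\Delta}(\mathbf s,\mathbf y).\tag{3}$$

Integrating each indicator gives $\ell^{\rm prec}_{\gamma,k}=\frac1\gamma\int_0^\gamma M_u\,du$.

For either model, let $\hat M_u$ be the sample mean of $M_u$. Its risk is at most $1$, and $\hat M_u=1$ for $u\ge2$ because its scores lie in $[-1,1]$. Thus, for any measurable $\beta\ge0$, averaging over $u\in(0,\gamma)$ shows that

$$\wp_k\le\hat M_u+\beta(u)+\zeta\ \text{ for all }u\in(0,2]\quad\Longrightarrow\quad\wp_k\le\hat\ell_N+\frac1\gamma\int_0^2\min\{1,\beta(u)\}\,du+\zeta.\tag{4}$$

**Union Bound**: For each code, put $h_c(\mathbf x,\mathbf y)=M_{4d_c(\mathbf x)}(\mathbf s^{\tilde\theta}(\mathbf x),\mathbf y)$. Apply Hoeffding's inequality to $h_c$ with failure probability $\delta\mu(c)$. With probability at least $1-\delta$, every code satisfies

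$$\mathbb E_{\mathcal D}h_c\le\hat{\mathbb E}h_c+\sqrt{\frac{\ln(1/\mu(c))}N}+\zeta.$$

Given $\theta$ and $u\in(0,2]$, choose $c$ by Lemma 3. Embeddings have norm at most $1$, so $\|\mathbf s^\theta(\mathbf x)-\mathbf s^{\tilde\theta}(\mathbf x)\|_\infty\le2d_c(\mathbf x)$ for every $\mathbf x$. By (3), $\wp_k(\theta)\le\mathbb E_{\mathcal D}h_c$ and $\hat{\mathbb E}h_c\le\hat M_u$. Hence, for an absolute constant $C_1$,

$$\wp_k(\theta)\le\hat M_u+\frac{C_1P}{u\sqrt N}+\zeta.$$

**Averaging**: Apply (4). Splitting the integral at $u=1/\sqrt N$ and using $P\ge1/3$ gives

$$\int_0^2\min\left\{1,\frac{C_1P}{u\sqrt N}\right\}du\le\frac{1+C_1P\ln(2\sqrt N)}{\sqrt N}\lesssim\frac{P\ln N}{\sqrt N}.\tag{5}$$

This proves Part I. ∎

## E. Proof of Theorem 4 (Part II)

The encoder is coded as before, and the classifiers receive noise. A *standard Laplace* variable has density $e^{-|t|}/2$. Put $\lambda=2\ln(3LN)$.

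**Averaged Union Bound**: Define a distribution $\pi$ on triples $\omega=(c,n,\tilde{\mathbf G})$ as follows. Draw $c\sim\mu$ and, independently, $n\ge1$ with probability $2^{-n}$. Set $\tilde{\mathbf G}=\boldsymbol\Xi/(n\lambda)$, where $\boldsymbol\Xi\in\mathbb R^{D\times L}$ has independent standard Laplace entries. Writing columns in lower case, define

$$\tilde s_l(\mathbf x)=\mathcal E_{\tilde\theta}(\mathbf x)^\top\big(\mathcal E_{\tilde\theta}(\mathbf z_l)+\tilde{\mathbf g}_l\big),\qquad\Delta(\mathbf x)=2d_c(\mathbf x)+\frac2n,\qquad h_\omega(\mathbf x,\mathbf y)=M_{2\Delta(\mathbf x)}(\tilde{\mathbf s}(\mathbf x),\mathbf y).$$

Let $Z_\omega=\max\{0,\mathbb E_{\mathcal D}h_\omega-\hat{\mathbb E}h_\omega\}$. Hoeffding's inequality gives $\Pr[e^{NZ_\omega^2}>t]\le t^{-2}$ for $t\ge1$, so $e^{NZ_\omega^2}$ has expectation at most $2$. By Fubini's theorem and Markov's inequality, $\mathbb E_\pi e^{NZ_\omega^2}\le2/\delta$ with probability at least $1-\delta$.

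On this event, for every distribution $\kappa$ with $\mathrm{KL}(\kappa\|\pi)<\infty$, Jensen's inequality gives

$$N(\mathbb E_\kappa Z_\omega)^2-\mathrm{KL}(\kappa\|\pi)\le\mathbb E_\kappa\ln\frac{e^{NZ_\omega^2}}{d\kappa/d\pi}\le\ln\frac2\delta.\tag{6}$$

**Shifting the Noise**: Fix $\theta$, $\mathbf H$ and $u\in(0,2]$. Let $\mathbf G$ have columns $\mathbf g_l=\mathbf w_l-\mathcal E_\theta(\mathbf z_l)$, and put $F=\|\mathbf G\|_F$. Each $\mathcal E_\theta(\mathbf z_l)$ is a unit vector, so (1) gives $F\le2\|\mathbf H\|_F$.

Choose $c$ by Lemma 3, and take $n=\lceil16/u\rceil\le18/u$. Then $4\Delta(\mathbf x_i)\le u$ for all $i$. Put $\mathbf G^0=\mathbf G$ if $nF>1$, and $\mathbf G^0=\mathbf 0$ otherwise. Let $\kappa$ fix these values of $c$ and $n$ and draw $\tilde{\mathbf G}=\mathbf G^0+\boldsymbol\Xi/(n\lambda)$.

For a fixed $\mathbf x$, write $\mathbf e=\mathcal E_\theta(\mathbf x)$ and $\tilde{\mathbf e}=\mathcal E_{\tilde\theta}(\mathbf x)$. Then

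$$s^{\theta,\mathbf H}_l-\tilde s_l=(\mathbf e-\tilde{\mathbf e})^\top\mathbf w_l+\tilde{\mathbf e}^\top\big(\mathcal E_\theta(\mathbf z_l)-\mathcal E_{\tilde\theta}(\mathbf z_l)\big)+\tilde{\mathbf e}^\top(\mathbf g_l-\mathbf g^0_l)-\frac{\tilde{\mathbf e}^\top\boldsymbol\xi_l}{n\lambda}.$$

The first three terms have absolute values at most $d_c(\mathbf x)$, $d_c(\mathbf x)$ and $1/n$. For the last term,

$$\mathbb E\exp(\pm\tilde{\mathbf e}^\top\boldsymbol\xi_l/2)=\prod_{i=1}^D(1-\tilde e_i^2/4)^{-1}\le\frac43,\qquad\text{so}\qquad\Pr\Big[\max_l|\tilde{\mathbf e}^\top\boldsymbol\xi_l|>\lambda\Big]\le\frac{8L}3e^{-\lambda/2}\le\frac1N.$$

Thus, for each $\mathbf x$, (3) applies with $\Delta=\Delta(\mathbf x)$ outside an event of $\kappa$-probability at most $1/N$. Averaging over the population and over the sample, and then using (6), gives

$$\wp_k(\theta,\mathbf H)\le\hat M_u+\frac2N+\mathbb E_\kappa Z_\omega\le\hat M_u+\frac2N+\sqrt{\frac{\mathrm{KL}(\kappa\|\pi)+\ln2}N}+\zeta.\tag{7}$$

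**Cost of the Shift**: Shifting a standard Laplace variable $\xi$ by $a$ costs relative entropy

$$\mathbb E|\xi+a|-\mathbb E|\xi|=|a|+e^{-|a|}-1\le\min\{a^2,|a|\}.$$

Sum this over the entries of $n\lambda\mathbf G^0$, using $\|\mathbf G\|_{1,1}\le\sqrt{DL}\,F$ and $\lambda\ge1$. The result is $\mathrm{KL}(\kappa\|\pi)=\ln(1/\mu(c))+n\ln2+K(u)$, where

$$K(u)=0\ \text{ if }nF\le1,\qquad K(u)\le\lambda^2\min\{(nF)^2,\ nF\sqrt{DL}\}\ \text{ always}.$$

By Lemma 3 and (7), the premise of (4) holds with $\beta(u)=C_2P/(u\sqrt N)+\sqrt{K(u)/N}$, for an absolute constant $C_2$.

**Averaging**: The first summand of $\beta$ is handled as in (5). The second vanishes if $F=0$. Otherwise substitute $t=u/(18F)$, so that $nF\le1/t$, and put $T=\min\{N,DL\}$. Then

$$\int_0^2\min\left\{1,\sqrt{\frac{K(u)}N}\right\}du\le\frac{18F\lambda}{\sqrt N}\int_0^1\min\left\{\sqrt N,\ \frac{(DL)^{1/4}}{\sqrt t},\ \frac1t\right\}dt\le\frac{18F\lambda}{\sqrt N}\left(2+\frac{\ln T}2\right).$$

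For the last step, split the integral at $t=T^{-1/2}$. Below that point use the first entry of the minimum if $T=N$, and the second if $T=DL$. Above it use $1/t$. Finally,

$$\lambda\ln T\lesssim\ln\max\{N,DL\}\cdot\ln\min\{N,DL\}=\ln N\cdot\ln(DL).$$

Since $F\le2\|\mathbf H\|_F$, Part II follows from (4). ∎

## F. Proof of Proposition 5

Take $D=L=2$, $k=s=\gamma=1$, $\delta=1/2$, $N\ge3$ and $V=2N^2+2$. The two label texts are the last two standard basis vectors, and $\mathbf x$ is uniform on the others. Exactly one label is positive, chosen uniformly and independently of $\mathbf x$. Every model therefore has risk $1/2$.

With probability at least $3/4$, the training texts are distinct. On this event, set $\mathbf R=\mathbf 0$ and fix any $\epsilon>0$. Give $\mathbf E$ the column $(\epsilon,0)^\top$ at $\mathbf z_1$ and at each training text whose positive label is $1$. Give it the column $(-\epsilon,0)^\top$ elsewhere.

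GeLU preserves signs, so $\nu>0$, the embeddings are $(\pm1,0)^\top$, and $s^\theta_l(\mathbf x_i)=y_{il}$ for all $i,l$. These scores maximize every factor of the Module I likelihood, and $\hat\ell_N(\theta)=0$. Part I would thus require

$$\frac12\le\frac{CP\ln N}{\sqrt N}+\sqrt{\frac{\ln2}N},$$

whose last term is less than $1/2$. Replacing $R^R_\sigma$ by $\|\mathbf R\|_\sigma$ makes $P=0$. Deleting $\nu^{-2}$ makes $P\to0$ as $\epsilon\to0$. In either case, the bound fails with probability at least $3/4>\delta$. ∎
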